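# Online Algorithms for Square-Root Bandit Regret with Any Approximation Oracle under a Sharp Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear bandits in which the action set is available through an $\alpha$-approximation oracle that accepts only weights from a cone, such as the nonnegative orthant. Published algorithms have $\alpha$-regret of order $T^{2/3}$. For every action set and every oracle, we obtain $\tilde O(\sqrt T+\min\{\kappa^{-2},T^{2/3}\})$ against adversarial weights that stay at an unknown distance $\kappa$ from the boundary of the cone. This dependence on $\kappa$ and $T$ is optimal among oracle-efficient learners. For i.i.d. nonnegative weights we obtain $\tilde O(\sqrt T)$ on every fixed instance, even when some weights are zero, and we determine the worst-case price of adapting to zero weights.

## 1 Introduction

Turning an offline optimization routine into an online learner is a long-standing theme of learning theory [Kalai and Vempala, 2005]. It lets a learner pick a tour, a cut or a path each day without listing the options. Often the routine is only an $\alpha$-approximation, and it accepts only certain weights, such as nonnegative or metric ones. Kakade, Kalai and Ligett [2009] showed that this suffices to control the *$\alpha$-regret*, which is the learner's loss minus $\alpha$ times the loss of the best action. Their bound is of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback.

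Garber [2017] and Hazan, Hu, Li and Li [2018] reduced the number of oracle calls, but the bandit rate stayed at $T^{2/3}$. The latter paper asks for an efficient bandit algorithm with $\tilde O(\sqrt T)$ regret and polylogarithmically many calls per round on average.

The obstacle is that the learner cannot play a target point $y$ of its choice. The oracle only supplies a mixture of actions whose mean $\bar x$ is at least as good as $y$ for all admissible weights. The feedback then describes $\bar x$ instead of $y$, so earlier algorithms learn only in separate exploration rounds.

In this paper we use the fact that the slack $y-\bar x$, which biases the feedback, is also a saving. If the weights are at distance $\kappa$ from the boundary of the cone, then $\bar x$ beats $y$ by about $\kappa\|y-\bar x\|$ or more. Exploring with probability proportional to $\|y-\bar x\|$ removes the bias, and the saving pays for the exploration.

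Throughout, $\tilde O$ hides factors polynomial in $\log T$, the dimension $d$, the ratio $\alpha$ and the conditioning $\beta$ of the exploration basis.

#### Our Technical Contribution

1. For adversarial weights we obtain regret $\tilde O(\sqrt T+\min\{\kappa^{-2},T^{2/3}\})$ without knowing $\kappa$, using $\tilde O(1)$ oracle calls per round on average (Theorem 7). The question of Hazan et al. therefore has a positive answer whenever the margin is at least $T^{-1/4}$ in all but $T^{3/4}$ rounds.

2. For i.i.d. nonnegative weights no margin is needed. Every fixed instance has regret $O(\sqrt T\log T)$, or $O(\log^3T)$ if the action set is finite (Theorem 10 and Corollary 11).

3. We prove matching lower bounds (Theorem 13). The term $\min\{\kappa^{-2},T^{2/3}\}$ is necessary, so the threshold $T^{-1/4}$ is exact and no unconditional $\sqrt T$ bound exists. Moreover, regret $M$ on instances whose mean weights are each zero or large forces regret of order $T/\sqrt M$ elsewhere. We attain this trade-off for every $M$ between $\sqrt T$ and $T^{2/3}$.

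#### Comparison With Previous Work

Square-root regret is known for exact oracles that accept all directions [Dani et al., 2008; Ito et al., 2019]. With approximation oracles, fast rates are known when the weights of the chosen coordinates are observed [Chen et al., 2013]. When only the total loss is observed, the published general reductions that we know of give $T^{2/3}$, including in the stochastic case [Nie et al., 2023].

Lemma 2 is a version of the separation-or-decomposition procedure of Garber [2017] and Hazan et al. [2018], which is related to metarounding [Carr and Vempala, 2002]. From Hazan et al. we also take the idea of learning over a shrinking superset of the comparators and charging the cuts to a potential. Our potential adds a linear term to the method of inscribed ellipsoids [Tarasov et al., 1988], and we sample along the axes of the ellipsoid as in Abernethy et al. [2008]. The new ingredients are the slack-proportional exploration and the test that tunes its rate.

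Section 4 uses the polyhedral confidence sets of Dani et al. [2008]. Section 5 combines a hidden action with standard change-of-measure arguments [Auer et al., 2002; Lattimore, 2015].

## 2 Admissible Weights

All norms are Euclidean unless marked otherwise, and $\mathbb B$ is the unit ball of $\mathbb R^d$. The admissible weights form a closed convex cone $W\subseteq\mathbb R^d$.

**Definition 1.** The *margin* of $\theta\in W$ is the largest $\kappa\in[0,1]$ such that $\theta+\kappa\mathbb B\subseteq W$.

For $W=\mathbb R^d_+$ and $\|\theta\|\le1$, the margin is $\min_i\theta_i$. For the cone of metrics, it is proportional to the smallest slack in a triangle inequality.

## 3 Bandit Model

The actions form a compact set $K\subseteq\mathbb B$. The learner has an oracle $\mathcal O:W\to K$ with
$$\langle w,\mathcal O(w)\rangle\le\alpha\langle w,x\rangle\qquad\text{for all }w\in W,\ x\in K. \tag{1}$$
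Minimization problems have $\alpha\ge1$. Maximization problems with ratio $\alpha\in(0,1]$ take the same form after replacing $K$ by $-K$.

The weights $w_1,\dots,w_T\in W\cap\mathbb B$ are independent random vectors with arbitrary laws. We write $\theta_t=\mathbb Ew_t$, and $\kappa_t$ for the margin of $\theta_t$. A sequence fixed by an oblivious adversary is the special case $w_t=\theta_t$. In round $t$ the learner plays $x_t\in K$ and observes only $\ell_t=\langle w_t,x_t\rangle$. Its $\alpha$-regret is
$$R_T=\mathbb E\sum_{t=1}^T\ell_t-\alpha\min_{x\in K}\sum_{t=1}^T\langle\theta_t,x\rangle .$$

**Assumptions:** The learner is given a basis $b_1,\dots,b_d\in K$ of $\mathbb R^d$. Earlier bandit reductions also assume an exploration basis, and Kakade et al. [2009] show that the oracle alone is not enough. Let $\beta\ge1$ be such that every $z=\sum_jc_jb_j$ has $\|c\|_1\le\beta\|z\|$. If $K$ does not span $\mathbb R^d$ and $W$ is polyhedral, the results of this section apply after projecting $W$ onto the span of $K$, which does not decrease margins.

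We measure efficiency by oracle calls. Projections onto $W$ and explicitly given convex programs are taken to be solved exactly. We assume $d,T\ge2$ and put
$$r=\alpha+1,\qquad\zeta=\alpha+2,\qquad\varepsilon=1/T,\qquad\Lambda=\ln(\zeta dT),\qquad\mathcal C=\alpha K+\varepsilon\mathbb B\subseteq r\mathbb B .$$

### 3.1 The Learning Algorithm

**Overview:** The algorithm keeps a polytope $P\supseteq\mathcal C$ and an ellipsoid inside $P$ that balances volume against estimated loss. Its targets are $2d$ points near the center of the ellipsoid. If the oracle cannot induce some target, we obtain a shallow cut of $P$ and try again. Otherwise we play for a random target, occasionally using the basis to measure the slack. The exploration rate is halved whenever the measured savings fail to pay for it.

**Inducing a target:**

**Lemma 2.** *Given $y\in\mathbb R^d$, a procedure $\mathrm{Induce}(y)$ makes $O(d^2\Lambda)$ oracle calls and does one of the following.*

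*(a) It rejects $y$ and returns $a\ne0$ with $\langle a,u\rangle\le\langle a,y\rangle$ for all $u\in\mathcal C$.*

*(b) It accepts $y$ and returns a distribution on oracle outputs with mean $\bar x$. In this case $\|y\|\le r$, the slack $z=y-\bar x$ has $\|z\|\le\zeta$, and every $\theta\in W\cap\mathbb B$ with margin $\kappa$ satisfies*
$$\langle\theta,z\rangle\ge\kappa\|z\|-6\varepsilon. \tag{2}$$

*Proof.* If $\|y\|>r$, return $a=y$. Otherwise $\|v-y\|\le\zeta$ for all $v\in K$. Let $U=W\cap\mathbb B$ and $\nu=\varepsilon/\zeta$, and run the central-cut ellipsoid method from $2\mathbb B$. At a center $c$, let $w$ be the projection of $c$ onto $U$.

If $\|c-w\|>\nu$, keep the halfspace $\{c':\langle c-w,c'-c\rangle\le0\}$, which contains $U+\nu\mathbb B$. Otherwise query $v=\mathcal O(w)$, and accept at once if $v=y$. If $\langle w,v-y\rangle>\varepsilon$, return $a=-w$. This is valid because (1) gives $\langle w,u\rangle\ge\langle w,v\rangle-\varepsilon>\langle w,y\rangle$ for $u\in\mathcal C$. In the remaining case $\langle c,v-y\rangle\le2\varepsilon$, and we keep $\{c':\langle c'-c,v-y\rangle\ge0\}$.

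Suppose some $w_0\in U$ has $\langle w_0,v-y\rangle>3\varepsilon$ for every output $v$. Then $w_0+\nu\mathbb B$ survives every cut. Each step multiplies the volume by at most $e^{-1/(2d+2)}$ [Grötschel et al., 1988], so this is impossible after more than $2d(d+1)\ln(2/\nu)$ steps.

At that point the minimax theorem gives a mixture $\bar x$ of the outputs with $\langle w,\bar x-y\rangle\le3\varepsilon$ for all $w\in U$. Hence $\langle w,z\rangle\ge-3\varepsilon\|w\|$ on $W$. For $z\neq0$, apply this to $w=\theta-\kappa z/\|z\|$, whose norm is at most 2, to get (2). ∎

**Choosing the targets:** For $L\in\mathbb R^d$ and a polytope $P$ with nonempty interior, define
$$V(L,P)=\min\{\langle L,\mu\rangle-\ln\det B:\ B\succ0,\ \mu+B\mathbb B\subseteq P\}. \tag{3}$$
A constraint $\langle a,\cdot\rangle\le q$ of $P$ becomes $\langle a,\mu\rangle+\|Ba\|\le q$, so (3) is a convex program.

**Lemma 3.** *Let $(\mu,B)$ attain $V(L,P)$.*

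*(a) If $\|Bg\|\le1/4$, then $V(L+g,P)\ge V(L,P)+\langle g,\mu\rangle-\|Bg\|^2$.*

*(b) Let $a\ne0$ and $\|B^{-1}(y-\mu)\|\le1/4$. If $P'=P\cap\{x:\langle a,x\rangle\le\langle a,y\rangle\}$ has nonempty interior, then $V(L,P')\ge V(L,P)+1/40$.*

*Proof.* The change of variables $x=\mu+Bx'$ maps ellipsoids to ellipsoids and scales all volumes equally. So we may assume $\mu=0$ and $B=I$. Write $F(h,A)=\langle L,h\rangle-\ln\det A$, whose minimum over feasible pairs is now $0$.

Slater's condition holds. The optimality conditions therefore give constraints $\langle a_j,\cdot\rangle\le1$ of $P$ with $\|a_j\|=1$, and multipliers $m_j>0$, such that
$$\sum_jm_ja_ja_j^\top=I,\qquad L=-\sum_jm_ja_j .$$
Let $(h,A)$ be feasible and put $u_j=\langle a_j,h\rangle$. Jensen's inequality in an eigenbasis of $A$ gives
$$\ln\det A=\tfrac12\sum_jm_j\,a_j^\top(\ln A^2)a_j\le\sum_jm_j\ln\|Aa_j\|\le\sum_jm_j\ln(1-u_j).$$
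For $u<1$ we have $-u-\ln(1-u)=\int_0^u\frac{s}{1-s}\,ds\ge\frac{u^2}{2(1+|u|)}$. Since $|u_j|\le\|h\|$ and $\sum_jm_ju_j^2=\|h\|^2$, it follows that
$$F(h,A)\ge\frac{\|h\|^2}{2(1+\|h\|)}. \tag{4}$$

For (a), if $\|h\|\le1$ then $F(h,A)+\langle g,h\rangle\ge\|h\|^2/4-\|g\|\|h\|\ge-\|g\|^2$. If $\|h\|>1$, the same quantity is at least $\|h\|/4-\|g\|\|h\|\ge0$.

For (b), take $\|a\|=1$ and let $(h,A)$ be feasible for $P'$, so that $\langle a,h\rangle+\|Aa\|\le1/4$. If $\|h\|\ge1/4$, then (4) gives $F(h,A)\ge1/40$. Otherwise $\|Aa\|\le1/2$, so one of the eigenvalues $\lambda_i$ of $A$ is at most $1/2$. The midpoint of $(0,I)$ and $(h,A)$ is feasible for $P$, and so
$$0\le2F\Big(\frac h2,\frac{I+A}2\Big)=F(h,A)-\sum_i\ln\frac{(1+\lambda_i)^2}{4\lambda_i}.$$
Every term of the sum is nonnegative, and one is at least $\ln(9/8)>1/40$. ∎

**Estimating the loss of a target:** The loss of $y$ is the loss of $\bar x$ plus the loss of the slack. Step 3 below estimates the two parts separately.

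---

**Algorithm 1** (adversarial weights)

For epochs $k=1,2,\dots$, set
$$\gamma_k=2^{1-k}\min\Big\{\frac1{2\zeta},\ 4d\beta\Big(\frac{\Lambda}{dT}\Big)^{1/4}\Big\},\qquad\eta_k=\Big(\frac{\gamma_k}{4d\beta}\Big)^2,\qquad H_k=\frac{d\Lambda}{\eta_k}.$$
Start the epoch with $L=0$ and $P=[-r,r]^d$. In each round $t$ of the epoch:

1. Solve (3) for $(\mu_t,B_t)$ and call Induce on the $2d$ targets $\mu_t\pm B_te_i/4$. If a target $y$ is rejected with vector $a$, add the constraint $\langle a,\cdot\rangle\le\langle a,y\rangle$ to $P$ and repeat this step.
2. Draw $i\in[d]$ and $\sigma\in\{\pm1\}$ uniformly, and let $y_t=\mu_t+\sigma B_te_i/4$. Write its slack as $z_t=\sum_jc_jb_j$, and put $s_t=\|z_t\|$ and $q_t=\gamma_ks_t$.
3. With probability $1-q_t$, play from the distribution returned for $y_t$, and set $Y_t=\ell_t/(1-q_t)$ and $Z_t=0$. Otherwise play $b_j$ with probability $|c_j|/\|c\|_1$, and set $Y_t=Z_t=\|c\|_1\operatorname{sign}(c_j)\,\ell_t/q_t$.
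4. Put $g_t=4d\sigma Y_tB_t^{-1}e_i$ and update $L\leftarrow L+\eta_kg_t$.
5. Put $X_t=3\gamma_ks_t-Z_t$. End the epoch if the sum of the $X_t$ over the epoch exceeds $H_k$.

---

### 3.2 Analysis

Fix a minimizer $x^*\in K$ of $\sum_t\langle\theta_t,x\rangle$ and let $u=\alpha x^*$. Within an epoch we drop the index $k$. We write $\mathbb E_t$ for expectation given everything before Step 2 of round $t$.

**Lemma 4.** *In every round, $|Z_t|\le\beta/\gamma$, $\|\eta B_tg_t\|\le1/4$ and $\mathbb E_tg_t=\theta_t$. Moreover,*
$$\mathbb E_t[Z_t\mid y_t]=\langle\theta_t,z_t\rangle,\qquad\mathbb E_t[Z_t^2\mid y_t]\le\beta^2s_t/\gamma, \tag{5}$$
$$\mathbb E_t\ell_t-\langle\theta_t,u\rangle\le\mathbb E_t\big[\langle g_t,\mu_t-u\rangle-\eta\|B_tg_t\|^2+X_t\big]+32d^2\eta. \tag{6}$$

*Proof.* We have $|\ell_t|\le1$, $q_t\le1/2$ and $\|c\|_1\le\beta s_t$. These give the bound on $|Z_t|$ and (5). Since $\beta/\gamma\ge4$, they also give $|Y_t|\le\beta/\gamma$. Hence $\|\eta B_tg_t\|\le4d\eta\beta/\gamma=\gamma/(4d\beta)\le1/4$.

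Next, $\mathbb E_t[Y_t\mid y_t]=\langle\theta_t,y_t-z_t\rangle+\langle\theta_t,z_t\rangle=\langle\theta_t,y_t\rangle$. Averaging over $i$ and $\sigma$ gives $\mathbb E_tg_t=\sum_i\langle\theta_t,B_te_i\rangle B_t^{-1}e_i=\theta_t$. Also $\mathbb E_t[Y_t^2\mid y_t]\le2+\beta^2s_t/\gamma$, so
$$0\le32d^2\eta+\mathbb E_t\big[\gamma s_t-\eta\|B_tg_t\|^2\big].$$
Finally, $\mathbb E_t[\ell_t\mid y_t]\le\langle\theta_t,y_t-z_t\rangle+2q_t$ and $\mathbb E_ty_t=\mu_t$. Therefore
$$\mathbb E_t\ell_t-\langle\theta_t,u\rangle\le\mathbb E_t\big[\langle g_t,\mu_t-u\rangle+2\gamma s_t-Z_t\big].$$
Adding the last two displays proves (6). ∎

**Lemma 5.** *The rounds of epoch $k$ contribute at most $3H_k+32d^2\eta_k\mathbb E[T_k]$ to $R_T$, where $T_k$ is the length of the epoch. The expected total number of oracle calls is $O(d^3\Lambda(T+d\Lambda))$.*

*Proof.* At the start of an epoch, $V(L,P)\ge-d\ln r$ by Hadamard's inequality. At all times $P\supseteq\mathcal C\supseteq u+\varepsilon\mathbb B$, so $V(L,P)\le\langle L,u\rangle+d\ln T$. Suppose $N$ cuts have been made so far in the epoch. Applying Lemma 3 to each cut and each update gives
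$$\frac N{40}+\eta\sum_t\big(\langle g_t,\mu_t-u\rangle-\eta\|B_tg_t\|^2\big)\le d\Lambda, \tag{7}$$
where the sum is over the completed rounds of the epoch. In particular, Step 1 terminates.

The upper bound on $V$ also bounds $\det B_t$ from below in terms of $\|L\|$, while $\|B_t\|\le r\sqrt d$. By induction on $t$, each $g_t$ is bounded by a deterministic constant, so all expectations below exist.

Each $X_t$ is at most $3/2+\beta/\gamma\le2\beta/\gamma\le H$. Thus the sum of the $X_t$ over an epoch is at most $2H$. Whether round $t$ belongs to epoch $k$ is known before the round starts. We may therefore sum (6) over the epoch and apply (7), which proves the first claim.

For the second claim, $\mu_t$ is the midpoint of two accepted targets, so $\|\mu_t\|\le r$. Hence $\mathbb E_t[\eta\langle g_t,u-\mu_t\rangle+\|\eta B_tg_t\|^2]\le2r\eta+1/16\le2$. A completed epoch lasts at least $H\gamma/(2\beta)\ge d\Lambda$ rounds, so there are at most $1+T/(d\Lambda)$ epochs. Summing (7) over them shows that the expected number of cuts is $O(T+d\Lambda)$. Each cut and each round uses at most $2d$ calls to Induce. ∎

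For $\kappa>0$, let $D(\kappa)=\sum_{t=1}^T(\kappa-\kappa_t)_+$.

**Lemma 6.** *If $\gamma_k\le\kappa/4$ and $H_k\ge2\zeta D(\kappa)$, then epoch $k+1$ starts with probability at most $e^{-\Lambda}$.*

*Proof.* Condition on the history at the start of epoch $k$, and let $\lambda=\gamma^2/\beta^2$. Then $|\lambda Z_t|\le1$. Using $e^x\le1+x+x^2$ for $|x|\le1$, then (5), and then (2), we get
$$\ln\mathbb E_t[e^{\lambda X_t}\mid y_t]\le\lambda\big(4\gamma s_t-\langle\theta_t,z_t\rangle\big)\le\lambda\big((\kappa-\kappa_t)s_t+6\varepsilon\big)\le\lambda\big(\zeta(\kappa-\kappa_t)_++6\varepsilon\big).$$
So $\exp\big(\lambda\sum_t[X_t-\zeta(\kappa-\kappa_t)_+-6\varepsilon]\big)$ is a nonnegative supermartingale during the epoch. By Ville's inequality, with probability at least $1-e^{-\Lambda}$ the running sum of the $X_t$ never exceeds
$$\zeta D(\kappa)+6+\Lambda/\lambda\le H/2+6+H/(16d^3)\le H .$$
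On this event the test in Step 5 never fires. ∎

**Theorem 7 (Main Result).** *Algorithm 1 makes $O(d^3\Lambda(T+d\Lambda))$ oracle calls in expectation. For an absolute constant $C$ and all $\kappa>0$ simultaneously,*
$$R_T\le C\Big(d^{3/2}\sqrt{T\Lambda}+d^3\beta^2\Lambda\,(\zeta^2+\kappa^{-2})+\zeta\sum_{t=1}^T(\kappa-\kappa_t)_+\Big).$$

*Proof.* The count of oracle calls is in Lemma 5. Let $k$ be the first index that meets the conditions of Lemma 6. It is not random. Since $H_{j+1}=4H_j$ and $H_j=16d^3\beta^2\Lambda/\gamma_j^2$,
$$H_k\le\max\big\{H_1,\ 1024\,d^3\beta^2\Lambda/\kappa^2,\ 8\zeta D(\kappa)\big\},\qquad H_1=\max\big\{64\zeta^2d^3\beta^2\Lambda,\ d^{3/2}\sqrt{T\Lambda}\big\}.$$
By Lemma 5, epochs $1,\dots,k$ contribute at most $4H_k+32d^2\eta_1T\le4H_k+32d^{3/2}\sqrt{T\Lambda}$. By Lemma 6, later epochs contribute at most $\zeta Te^{-\Lambda}\le1$. ∎

**Corollary 8.** *If every $\kappa_t\ge\kappa\geq 0$, then $R_T=\tilde O(\sqrt T+\min\{\kappa^{-2},T^{2/3}\})$. If $\kappa_t\ge T^{-1/4}$ in all but $T^{3/4}$ rounds, then $R_T=\tilde O(\sqrt T)$.*

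*Proof.* Apply Theorem 7 at $\max\{\kappa,T^{-1/3}\}$ and at $T^{-1/4}$, respectively. ∎

## 4 Identically Distributed Weights

Now let $W=\mathbb R^d_+$, and let the weights be i.i.d. with mean $\theta$. Coordinates of $\theta$ may vanish, in which case Theorem 7 gives only $T^{2/3}$. Put $\theta_{\min}=\min_i\theta_i$ and
$$\Delta(x)=\langle\theta,x\rangle-\alpha\langle\theta,x^*\rangle .$$
Then $R_T=\mathbb E\sum_t\Delta(x_t)$ and $|\Delta|\le\zeta$. Note that $\Delta$ can be negative. We use the constants
$$\rho=4\sqrt{d\Lambda},\qquad\Gamma=48d^{3/2}\beta\Lambda,\qquad G=12d^{3/2}\Lambda+\zeta .$$

### 4.1 The Learning Algorithm

**Overview:** We spend at most $M$ passes over the basis finding the coordinates that are clearly positive, and treat the others as zero. The confidence set on the remaining coordinates is small enough that optimistic queries are admissible. Ignoring coordinates creates an error of unknown size, so each optimistic run is monitored against an incumbent policy.

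---

**Algorithm 2** (i.i.d. weights, integer budget $M\ge1$)

*Screening.* Cycle through $b_1,\dots,b_d$. After $m$ passes, let $\hat\theta$ be the vector for which each $\langle\hat\theta,b_j\rangle$ is the average observed loss of $b_j$, and let $\tau=3\beta\sqrt{\Lambda/m}$. Put $S=\{i:\hat\theta_i\ge3d\rho\tau\}$. Stop when $S=[d]$ or $m=M$, and set $\lambda=\max\{1,1/(d\tau^2)\}$.

*A challenger* works in $\mathbb R^S$, viewed as a subspace of $\mathbb R^d$. From its own past actions $x$ and losses $\ell$, it forms
$$\Sigma=\lambda I+\sum x_Sx_S^\top,\qquad\tilde\theta=\Sigma^{-1}\Big(\lambda\hat\theta_S+\sum\ell\,x_S\Big).$$
It queries the oracle at the positive parts $v$ of the points $\tilde\theta\pm\sqrt d\,\rho\,\Sigma^{-1/2}e_i$ for $i\in S$. It plays the output with the smallest value $\langle v,\mathcal O(v)\rangle$. If $S$ is empty, it plays $b_1$.

*Epochs.* Let the policy $\pi_0$ play $b_1$. Epoch $k=1,2,\dots$ consists of $n=2^k$ pairs of rounds.

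1. Start a fresh challenger. In each pair, play once from $\pi_{k-1}$ and let the challenger play once.
2. If after some pair the challenger's total observed loss exceeds that of $\pi_{k-1}$ by more than $2G\sqrt n$, drop the challenger. Finish the epoch with $\pi_{k-1}$ and set $\pi_k=\pi_{k-1}$.
3. If the challenger is never dropped, let $\pi_k$ be uniform on its $n$ actions.

---

### 4.2 Analysis

We use Theorem 1 and Lemma 11 of Abbasi-Yadkori et al. [2011] in the following form. Let $x_1,x_2,\dots\in\mathbb B$ be predictable, let the $\xi_j$ be conditionally centered and 1-sub-Gaussian, and let $\Sigma_s=\lambda I+\sum_{j\le s}x_jx_j^\top$ with $\lambda\ge1$. With probability at least $1-\delta$, for all $s\le T$,
$$\Big\|\sum_{j\le s}\xi_jx_j\Big\|^2_{\Sigma_s^{-1}}\le2\ln\frac1\delta+d\ln(1+T),\qquad\sum_{j\le s}\|x_j\|^2_{\Sigma_{j-1}^{-1}}\le2d\ln(1+T). \tag{8}$$

Let $\Delta_k$ be the mean of $\Delta$ under $\pi_k$. Call a run *good* if the following three statements hold.

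- Throughout screening, $\|\hat\theta-\theta\|_\infty\le\tau$.
- For every challenger, (8) holds for its actions restricted to $S$, with $\xi=\ell-\langle\theta,x\rangle$ and $\delta=e^{-2\Lambda}$.
- After each pair played by a challenger, the observed difference in Step 2 is within $G\sqrt n$ of $\sum(\Delta(x)-\Delta_{k-1})$, where the sum is over that challenger's actions so far.

The first statement fails with probability at most $2Te^{-9\Lambda/2}$, by Hoeffding's inequality and the definition of $\beta$. The third fails with probability at most $2e^{-G^2/8}$ per epoch, by the maximal Azuma–Hoeffding inequality. There are $O(\Lambda)$ epochs, so a run is good with probability $1-O(1/T)$.

Put $\omega=\|\theta-\theta_S\|\le1$.

**Lemma 9.** *In a good run, if $n\omega^2\le1$, then every initial segment of the challenger's actions has $\sum\Delta(x)\le G\sqrt n$.*

*Proof.* If $S$ is empty, then $\Delta(x)\le\zeta\omega$ for all $x$ and the claim follows. Otherwise each $i\in S$ has $1\ge\theta_i\ge2d\rho\tau$, and so $\lambda=1/(d\tau^2)$. We have
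$$\Sigma(\tilde\theta-\theta_S)=\lambda(\hat\theta_S-\theta_S)+\sum\langle\theta-\theta_S,x\rangle x_S+\sum\xi\,x_S .$$
In the $\Sigma^{-1}$-norm, the first term is at most $\sqrt{\lambda d}\,\tau=1$. The second is at most $\omega\sqrt n\le1$, because $\sum x_Sx_S^\top\preceq\Sigma$. The third is at most $\sqrt{3d\Lambda}$ by (8). Hence $\|\tilde\theta-\theta_S\|_\Sigma\le\rho$.

It follows that $\theta_S$ is a convex combination of the points $\tilde\theta\pm\sqrt d\rho\,\Sigma^{-1/2}e_i$. Each of them is within $2\sqrt d\rho$ of $\theta_S$ in the $\Sigma$-norm, and hence within $2d\rho\tau$ in the Euclidean norm. So they are all nonnegative, and taking positive parts changes nothing.

Let $v$ be the chosen query and $x=\mathcal O(v)$. By (1), $\langle v,x\rangle\le\alpha\langle v',x^*\rangle$ for every query $v'$, and so $\langle v,x\rangle\le\alpha\langle\theta_S,x^*\rangle$. Therefore
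$$\Delta(x)\le\langle\theta_S-v,x\rangle+\zeta\omega\le2\sqrt d\,\rho\,\|x_S\|_{\Sigma^{-1}}+\zeta\omega. \tag{9}$$
By Cauchy–Schwarz and (8), the sum is at most $2\sqrt d\rho\sqrt{2d\Lambda n}+\zeta\sqrt n\le G\sqrt n$. ∎

**Theorem 10.** *Let $\omega_M$ be the sum of those $\theta_i$ that are at most $\Gamma/\sqrt M$. Algorithm 2 makes at most $2d$ oracle calls per round, and for an absolute constant $C$,*
$$R_T\le C\Big(G\sqrt T+\zeta d\min\{M,\Gamma^2/\theta_{\min}^2\}+GT\omega_M\Big).$$
*If $\omega_M=0$ and no action has $\Delta(x)\in(0,\Delta_{\min})$, where $\Delta_{\min}>0$, then $G\sqrt T$ can be replaced by $d^3\Lambda^3/\Delta_{\min}$.*

*Proof.* We charge each play of $\pi_{k-1}$ its conditional mean $\Delta_{k-1}$, which leaves $R_T$ unchanged. Runs that are not good contribute $O(\zeta)$, and so does a final incomplete pair. Consider a good run.

During screening, $4d\rho\tau=\Gamma/\sqrt m$, and $\theta_i\ge4d\rho\tau$ implies $i\in S$. So screening takes at most $d\min\{M,\lceil\Gamma^2/\theta_{\min}^2\rceil\}$ rounds, and $\omega\le\omega_M$.

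In epoch $k$, the observed difference never exceeds $2G\sqrt n+2$. Thus the challenger has $\sum(\Delta(x)-\Delta_{k-1})\le4G\sqrt n$. Consequently the epoch costs at most $2n(\Delta_{k-1})_++4G\sqrt n$, and
$$\Delta_k\le\Delta_{k-1}+4G/\sqrt n. \tag{10}$$

If $n\omega^2\le1$, then in addition $\Delta_k\le G/\sqrt n$. When the challenger survives, this is Lemma 9. When it is dropped, $\sum(\Delta(x)-\Delta_{k-1})>G\sqrt n$, and Lemma 9 forces $\Delta_k=\Delta_{k-1}<0$. We also have $\Delta_0\le G$.

If $\omega>0$, let $k_0\ge0$ be the last index with $2^{k_0}\omega^2\le1$. Summing (10) shows that for $k>k_0$ we have $\Delta_k\le11G2^{-k_0/2}\le16G\omega$. So in all cases $\Delta_k\le G2^{-k/2}+16G\omega$. Every epoch that starts has $n\le2T$, so the epochs cost $O(G\sqrt T+GT\omega)$ in total.

For the last claim, $\omega=0$. By (8) and (9), every initial segment of every challenger satisfies
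$$\sum\Delta(x)\le\sum\Delta(x)_+^2/\Delta_{\min}\le G':=128d^3\Lambda^2/\Delta_{\min}.$$
The same two cases as above give $\Delta_k\le G'2^{-k}$ for $k\ge1$. The first epoch costs $O(\zeta)$, and each of the $O(\Lambda)$ others costs at most $5G'$. ∎

Call an i.i.d. instance *separated* if each $\theta_i$ is either $0$ or at least $1/16$.

**Corollary 11.** *(a) Fix any i.i.d. instance and let $T\to\infty$. The budget $M=\lceil\Lambda^3\rceil$ gives $R_T=O(\sqrt T\log T)$, and $R_T=O(\log^3T)$ if $K$ is finite. The constants depend on the instance.*

*(b) A budget $M\in[\sqrt T,T^{2/3}]$ gives $R_T=\tilde O(M)$ on all separated instances and $R_T=\tilde O(T/\sqrt M)$ on all i.i.d. instances.*

*Proof.* In (a), $\Gamma/\sqrt M\to0$, so $\omega_M=0$ for large $T$. In (b), the general bound follows from $\omega_M\le d\Gamma/\sqrt M$. On a separated instance, either $\omega_M=0$, or $M\le256\Gamma^2$ and then $T\le M^2=\tilde O(1)$. ∎

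## 5 Lower Bounds

Fix $\alpha\ge1$, $W=\mathbb R^d_+$ and $d=2n+2$ with $n\ge4$. Call a learner *oracle-limited* if it plays only basis vectors and oracle outputs, and makes at most $2^{d/2}/(8d)$ oracle calls in expectation on every instance. A black-box learner with $\mathrm{poly}(d,T)$ calls is oracle-limited once $d$ is a large enough multiple of $\log T$. For that choice, the powers of $d$ below are only logarithmic factors.

**The actions:** Label the coordinates $0$, $*$ and $(i,\pm)$ for $i\in[n]$. We describe the actions as 0/1 vectors and divide them all by $\sqrt d$.

- The *safe* actions are $f_i=e_0+e_{i,+}+e_{i,-}$.
- The *probes* are $e_0+e_*$ and $e_0+e_*+e_{i,\pm}$.
- For $\sigma\in\{\pm\}^n$, the *hidden* action is $h_\sigma=e_0+\sum_ie_{i,\sigma_i}$.

The basis consists of the probes and $f_1$. Before scaling, each coordinate vector is a combination of these with coefficients of $\ell_1$-norm at most 5. So $\beta=5d$ is valid.

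The *null* action set contains the safe actions, the probes and $f_1/\alpha$. Its oracle $\mathcal O_0$ returns a cheapest safe action or probe, with fixed tie-breaking.

Action set $\sigma$ contains the safe actions, the probes, $h_\sigma$ and $h_\sigma/\alpha$. Its oracle returns $h_\sigma$ if this is strictly cheaper than $\mathcal O_0(w)$, and returns $\mathcal O_0(w)$ otherwise. In the first case we say that $w$ *exposes* $\sigma$. Both oracles satisfy (1), because costs are nonnegative.

**The weights:** Take $0<\delta\le1/(2n)$ and $0\le\kappa\le\delta/(4n)$. The weights are i.i.d. copies of $\frac12e_J+\kappa\mathbf 1$, where $J$ is a random coordinate with the law below. With the remaining probability, $e_J$ is replaced by $0$.

| | $J=0$ | $J=*$ | $J=(i,-\sigma_i)$, for each $i$ |
|---|---|---|---|
| null instance | $1/4+\delta$ | $1/4-\delta$ | $0$ |
| instance $\sigma$ | $1/4$ | $1/4$ | $\delta$ |

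Every realized weight vector lies in $\mathbb B$ and has margin at least $\kappa$. In instance $\sigma$, the action $h_\sigma/\alpha$ ensures that $\sqrt d\,\Delta(x)\ge\langle\theta,x-h_\sigma\rangle$ for unscaled $x$. Hence $\Delta(h_\sigma)\ge0$, and
$$\sqrt d\,\Delta(\text{safe})\ge\frac\delta2-n\kappa\ge\frac\delta4,\qquad\sqrt d\,\Delta(\text{probe})\ge\frac18-n\kappa\ge\frac1{16}\ge\frac\delta4. \tag{11}$$

Let $m=\lfloor1/(128\delta^2)\rfloor$. Stop a run when the learner selects a probe for the $(m+1)$-st time, before it sees the loss, or else after round $T$. Let $E_\sigma$ be the event that no query in the stopped run exposes $\sigma$.

**Lemma 12.** *For every oracle-limited learner there is a $\sigma$ such that every event $A$ determined by the stopped run satisfies $\Pr_\sigma(A\cap E_\sigma)\ge\Pr_0(A)-1/4$.*

*Proof.* Fix a query $w\ge0$ and choose a lighter coordinate in each pair $(i,\pm)$. Suppose $\sigma$ disagrees with this choice at two indices $i$ and $j$. Then
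$$\langle w,h_\sigma\rangle\ge w_0+w_{i,\sigma_i}+w_{j,\sigma_j}\ge\tfrac12\big(\langle w,f_i\rangle+\langle w,f_j\rangle\big),$$
so $w$ does not expose $\sigma$. Thus one query exposes at most $n+1$ sign vectors. The expected number of queries in the null instance is at most $2^{d/2}/(8d)=2^n/(8(n+1))$. By averaging, some $\sigma$ has $\Pr_0(E_\sigma)\ge7/8$.

Consider a hybrid run with oracle $\mathcal O_0$ and the weights of instance $\sigma$. A loss reveals only whether $J$ lies in the support of the action. For a safe action this has probability $1/4+\delta$ in both the null and the hybrid run. For a probe it has probability $1/2$ in the null run, and $1/2$ or $1/2+\delta$ in the hybrid run.

Each probe therefore contributes at most $-\frac12\ln(1-4\delta^2)\le4\delta^2$ to the relative entropy. By the chain rule and Pinsker's inequality, the two stopped runs are within total variation distance $\sqrt{2m\delta^2}\le1/8$. The hybrid run agrees with the run on instance $\sigma$ until $\sigma$ is exposed, so they give $A\cap E_\sigma$ the same probability. ∎

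**Theorem 13.** *There is an absolute constant $c>0$ such that the following hold for every oracle-limited learner.*

*(a) Let $T\ge d^3$ and $0\le\kappa\le1/(2d^2)$. Even if $\kappa$ is known, there is an i.i.d. instance whose weights always have margin at least $\kappa$, on which*
$$R_T\ge c\,d^{-1/2}\min\{(d\kappa)^{-2},\,T^{2/3}\}.$$

*(b) Let $M\ge1$, and suppose $R_T\le M$ on all separated instances with $\beta\le5d$. Then for every $0<\delta\le1/(100d\sqrt M)$, some i.i.d. instance with mean weights in $\{0,\delta/2,1/8\}$ has $R_T\ge\delta T/(8\sqrt d)$. In particular, the worst-case regret is at least $c\,d^{-3/2}\,T/\sqrt M$.*

*Proof.* For (a), take $\delta=\max\{4n\kappa,T^{-1/3}\}$, which is at most $1/(2n)$. Lemma 12 gives a $\sigma$ with $\Pr_\sigma(E_\sigma)\ge3/4$. On $E_\sigma$, the learner either plays $m+1$ probes or never plays $h_\sigma$. Every action it can play has $\Delta\ge0$, so (11) gives
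$$R_T\ge\frac3{4\sqrt d}\min\Big\{\frac1{2048\,\delta^2},\ \frac{\delta T}4\Big\}.$$
Since $\delta T\ge\delta^{-2}$ and $4n\le2d$, this proves (a).

For (b), take $\kappa=0$. The null instance is separated. In it, safe actions have $\Delta\ge0$ and probes have $\Delta\ge1/(16\sqrt d)$. The expected number of probes is therefore at most $16\sqrt dM$.

Let $A$ be the event that at most $m$ probes are played in all $T$ rounds. Markov's inequality gives $\Pr_0(A)\ge1-2048\sqrt dM\delta^2\ge3/4$. By Lemma 12, $\Pr_\sigma(A\cap E_\sigma)\ge1/2$. On this event $h_\sigma$ is never played, and (11) gives $R_T\ge\delta T/(8\sqrt d)$. ∎

By averaging over the weights, part (a) also holds for some fixed sequence with margin at least $\kappa$. Regret of order $\sqrt T$ is already necessary for two-armed bandits with means near $1/2$ [Auer et al., 2002]. So the rate in Corollary 8 and the trade-off in Corollary 11(b) are both optimal, up to factors polynomial in $d$ and $\log T$.

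## 6 Conclusion

The cost of bandit learning through an approximation oracle is governed by how close the weights come to the boundary of the oracle's cone. At margin $\kappa$, the optimal oracle-efficient regret is $\sqrt T+\min\{\kappa^{-2},T^{2/3}\}$, and one algorithm attains it for all $\kappa$.

With i.i.d. nonnegative weights, zero weights are also compatible with square-root regret. Guaranteeing that rate on all separated instances raises the best possible worst-case regret from $T^{2/3}$ to $T^{3/4}$.

**Future Work:** Our upper and lower bounds differ by powers of $d$. Theorem 7 holds in expectation against oblivious adversaries, and we have not proved a high-probability bound against adaptive ones. Section 4 uses the flat faces of the orthant, and we do not know the rate for a fixed mean on the boundary of a curved cone.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
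- J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*, 2008.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.
- W. Chen, Y. Wang and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- V. Dani, T. Hayes and S. Kakade. Stochastic linear optimization under bandit feedback. *COLT*, 2008.
- D. Garber. Efficient online linear optimization with approximation algorithms. *NIPS*, 2017. arXiv:1709.03093.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hazan, W. Hu, Y. Li and Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018. arXiv:1804.07837.
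- S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura and K. Kawarabayashi. Oracle-efficient algorithms for online linear optimization with bandit feedback. *NeurIPS*, 2019.
- S. Kakade, A. Kalai and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015.
- G. Nie, Y. Nadew, Y. Zhu, V. Aggarwal and C. Quinn. A framework for adapting offline algorithms to solve combinatorial multi-armed bandit problems with bandit feedback. *ICML*, 2023.
- S. Tarasov, L. Khachiyan and I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.
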